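# THE LIMIT OF A KERNEL DENSITY DECISION TREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density decision tree (KDDT) is a CART tree fitted to a kernel density estimate. With a smooth kernel, a finite dataset can keep it growing forever. We determine what it converges to. For every dataset, and for analytic kernels that satisfy a linear independence condition, the tree converges almost everywhere to the Nadaraya–Watson estimator on an explicit set of features. This set is found by repeatedly adding any feature that is associated with the label or with the features already added. It does not depend on the kernel, the bandwidth, the loss, or the branch. The result is an exact criterion for the success of greedy splitting, with arbitrary dependence between features and no genericity assumption on the labels. In contrast, the limit at a given point is uncomputable. With the Gaussian kernel and a fixed number of binary features, one branch can simulate a universal computer, and the class eventually predicted on that branch reveals whether it halts.

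## 1 INTRODUCTION

A conventional decision tree eventually runs out of data. Each split separates training points, so growth ends after at most $n-1$ splits. This fully grown tree is the reference against which pruning and early stopping are understood.

Kernel density decision trees (Anonymous; see also Good, 2024) apply CART (Breiman et al., 1984) to a smoothed version of the sample. A training point can then be divided any number of times. The authors who introduced KDDTs observe that the gain might never reach zero, and they impose extra stopping rules for that reason. Their implementation draws thresholds from the finitely many changepoints of a piecewise-constant kernel. Their model also allows smooth kernels such as the Gaussian, and then the stopping rules truncate an infinite tree.

We ask what that infinite tree computes. The natural guess is the kernel regression estimate, but greedy splitting can miss an interaction forever. It can reach a cell where every split has zero gain, keep refining some features while ignoring others, or cut ever thinner slices from a cell that never shrinks. In principle, a different failure could occur on each branch.

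Our contributions are:

- A formula for the almost-everywhere limit. It shows that whatever the tree misses on a set of positive measure, it misses everywhere.
- A description of the infinite tree. Unless its root is a leaf, it has no leaves, and almost every branch uses all selected features equally often.
- A proof that the limit at a specified point is uncomputable, even for the Gaussian kernel in fixed dimension.
- Examples showing that the formula can fail without our conditions on the kernel.

## 2 RELATED WORK

A KDDT is population CART for a finite mixture of product distributions. CART is known to converge for additive targets (Scornet et al., 2015; Klusowski & Tian, 2024). It also converges under sufficient impurity decrease (SID), which requires every rectangle to have a split that removes a fixed fraction of the target's variance (Chi et al., 2022; Mazumder & Wang, 2023). These conditions are sufficient, and they do not identify the limit when CART fails. We follow Scornet et al. in studying the limit of the cells along a branch.

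The closest result is due to Tan et al. (2024). For crisp CART on independent uniform binary features, they show that the merged-staircase property of Abbe et al. (2022) is necessary for high-dimensional consistency, and sufficient when the coefficients are generic. Brutzkus et al. (2020) instead obtain genericity by perturbing a product distribution. These are finite-sample results, whereas we fix the data and let the depth grow. In our setting, we remove both genericity and independence, allow real-valued features, and identify the limit when the criterion fails.

Our algebraic step uses the familiar fact that multilinear polynomials factor over disjoint sets of variables (see Shpilka & Volkovich, 2010). Our description of deep cells uses the usual balancing argument for anisotropic refinement (see Cohen & Mirebeau, 2009). Universal computation is known for many piecewise-linear systems (Koiran et al., 1994). The idea of storing counters as lags behind a leading quantity comes from the Waterfall Model (ais523, 2018). We know of no earlier universality result for greedy tree growth.

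## 3 METHODS

The data are $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times q}$, with class labels coded as probability vectors. Let $V_j$ be the set of values taken by feature $j$. Each $a\in V_j$ has a kernel, a probability density $f_j(\cdot,a)$, whose mass on an interval $I$ we write as $f_j(I,a)$.

Let $(\mathbf x,\mathbf y)$ be a uniformly random row. Given that row, let $\mathbf z$ have independent coordinates with densities $f_j(\cdot,\mathbf x_j)$. The Nadaraya–Watson estimator on $J\subseteq[p]$ is

$$m_J(z)=\mathbb E[\mathbf y\mid \mathbf z_J=z_J]=\frac{\sum_i Y_i\prod_{j\in J}f_j(z_j,X_{ij})}{\sum_i\prod_{j\in J}f_j(z_j,X_{ij})}.$$

### 3.1 GROWING WITHOUT STOPPING

A cell $A=\prod_jA_j$ has value $v=\mathbb E[\mathbf y\mid\mathbf z\in A]$. Suppose a split $z_j\le t$ sends a fraction $\pi$ of its mass left, producing values $v_L$ and $v_R$. The gain for Gini impurity or squared error is

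$$\pi(1-\pi)\|v_L-v_R\|^2=\pi\|v_L-v\|^2+(1-\pi)\|v_R-v\|^2.$$

We call this the Gini gain. The entropy gain is $\pi\,\mathrm{KL}(v_L\|v)+(1-\pi)\,\mathrm{KL}(v_R\|v)$.

The *unstopped KDDT* makes a split of maximum gain at every node where that maximum is positive. For positive kernels, the maximum exists because the gain is continuous in $t$ and vanishes at the ends of $A_j$. We write $\hat y_d(z)$ for the value of the cell containing $z$ when this tree is cut at depth $d$.

### 3.2 KERNELS

We call the kernels *nondegenerate* if, for each $j$:

1. each $f_j(\cdot,a)$ is positive and real-analytic on $\mathbb R$;
2. the products $f_j(\cdot,a)f_j(\cdot,b)$, for $a\le b$ in $V_j$, are linearly independent.

Condition 2 implies that the kernels themselves are linearly independent. Given condition 1, it holds in each of the following cases.

- **A binary feature with two distinct kernels.** Their ratio is continuous and nonconstant, so it satisfies no quadratic equation.
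- **The Gaussian kernel, when the sums $a+b$ are distinct.** The products are multiples of Gaussians with equal variances and distinct centers. This case applies almost surely to a feature sampled from a continuous distribution.
- **Any data, with a kernel proportional to $\exp(-(z-a)^2/2h^2-\epsilon(z-a)^4)$ for any $h,\epsilon>0$.** The cubic and quadratic coefficients in the exponent of a product determine $\{a,b\}$. Distinct products therefore have different orders of decay as $z\to\infty$.

### 3.3 THE LIMIT ALMOST EVERYWHERE

For disjoint feature sets $S$ and $J$, say that $S$ is *detached from* $J$ if $\mathbf x_S$ is independent of $\mathbf x_J$ and $\mathbb E[\mathbf y\mid\mathbf x_J,\mathbf x_S]=\mathbb E[\mathbf y\mid\mathbf x_J]$. Equivalently, for all $a,b$,

$$\mathbb E[(1,\mathbf y)\,\mathbf 1\{\mathbf x_J=a,\mathbf x_S=b\}]=\mathbb E[(1,\mathbf y)\,\mathbf 1\{\mathbf x_J=a\}]\;P(\mathbf x_S=b).\tag{1}$$

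For one-hot labels, this says that $\mathbf x_S$ is independent of $(\mathbf x_J,\mathbf y)$. By (1), detachment is preserved when $S$ or $J$ is replaced by a subset.

Start from $J=\emptyset$, and repeatedly add any single feature that is not detached from $J$. Call the final set $J^*$. The order of additions is irrelevant: a feature outside one final set is detached from all subsets of that set, so no run can leave it.

**Theorem 1.** *Take any dataset and nondegenerate kernels. Use Gini impurity, squared error, or entropy, with ties broken arbitrarily.*

*(a) No feature outside $J^*$ is ever split. If $J^*$ is nonempty, the unstopped KDDT has no leaves.*

*(b) For Lebesgue-almost every $z$, we have $\hat y_d(z)\to m_{J^*}(z)$.*

*(c) For almost every $z$, each feature in $J^*$ accounts for $d/|J^*|+o(d)$ of the first $d$ splits on the branch of $z$. The corresponding side of the cell has length $2^{-d/|J^*|+o(d)}$.*

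The proof is in Appendix A. Its main step considers features that are eventually abandoned on a set of positive measure. Analyticity turns their vanishing gains into a polynomial identity, which forces an exact independence in a reweighted dataset. That independence implies that the last split on an abandoned feature had zero gain. Hence those features were never split at all.

As a special case, let the rows cover $\{\pm1\}^p$ evenly, and expand $\mathbb E[\mathbf y\mid\mathbf x]$ as a multilinear polynomial. A feature $k$ can be added to $J$ exactly when some monomial has $k$ as its only variable outside $J$. Thus the tree converges almost everywhere to the full estimator $m_{[p]}$ **if and only if** the monomials can be ordered so that each introduces at most one new variable. This is the merged-staircase property, here with no exceptional coefficients.

### 3.4 THE LIMIT AT A GIVEN POINT

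If predictions are averaged over a prediction kernel that has a density, Theorem 1 and bounded convergence give their limit at every input. Without a prediction kernel, no algorithm can find the limit at every input.

**Theorem 2.** *Use the standard Gaussian kernel and Gini impurity, taking the smallest of any tied thresholds for a feature. There are a dimension $p$, a point $z\in\{0,-1\}^p$, and a computable sequence of two-class datasets on $\{\pm1\}^p$, all with $J^*=[p]$, with the following property. For the $N$th dataset, the predicted probability of class 1 satisfies*

$$\lim_{d\to\infty}\hat y_d(z)=\begin{cases}m_{[p]}(z)=\frac25+\frac13\tanh^2(1)>0.59&\text{if the $N$th Turing machine halts},\\[2pt] \frac25&\text{otherwise}.\end{cases}$$

*Moreover, no computable function of the dataset bounds the depth at which the predicted class at $z$ last changes.*

The proof is in Appendix B. Along the branch of $z$, a split on a suitable feature approximately halves every monomial containing that feature. We store counters in the relative sizes of monomials and let the comparison of gains select the next instruction.

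## 4 EXAMPLES

**Convergence without SID.** On $\{\pm1\}^2$, take $y=x_1x_2+(x_1+x_2)/2$ and a Gaussian kernel. Some rectangle gives both features conditional mean $-1/2$. Every split of it has zero gain, although $m_{[2]}$ is not constant there, so SID fails. Theorem 1 shows that the tree never produces such a rectangle and converges almost everywhere to $m_{[2]}$.

**Box kernels can fail locally.** On $\{\pm1\}^3$, take $y=2x_1+(1+x_1)x_2+x_2x_3$, so that $J^*=[3]$. With a box kernel of half-width less than 1, the best root gains are $4$, $1$ and $0$. The child with $x_1=-1$ sees $y=-2+x_2x_3$ and becomes a leaf. Crisp CART stops there too. A Gaussian kernel of any bandwidth recovers the interaction.

**Condition 2 cannot be dropped.** Use the Gaussian kernel proportional to $2^{-(z-a)^2}$. For $\alpha,\beta\in\{0,1\}$ and $\chi=\pm1$, take $2^{(\alpha+\beta)^2}$ copies of

$$x=(\alpha+\beta,\ \beta,\ \chi),\qquad y=\alpha+(\alpha-\beta)\chi.$$

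Here $J^*=[3]$, but $0+2=1+1$ violates condition 2. The joint density of $(\alpha,\beta,\mathbf z_1)$ is proportional to $2^{-z_1^2}4^{z_1(\alpha+\beta)}$. Hence $\alpha$ and $\beta$ are independent given $\mathbf z_1$, and $m_{\{1,2\}}(z)=4^{z_1}/(1+4^{z_1})$.

Consider a cell that restricts only feature 1. Splits on feature 3 have zero gain, because $\mathbb E[\alpha-\beta\mid\mathbf x_1]=0$. Since $m_{\{1,2\}}$ is a strictly increasing function of $z_1$, any split on feature 2 is beaten by the split on feature 1 that gives the lower-valued child the same mass. So only feature 1 is ever split, whereas $m_{[3]}$ depends on $z_3$.

## 5 DISCUSSION

Smyth et al. (1995) used a tree to select features for a kernel classifier. Theorem 1 shows that an unstopped KDDT does this automatically, with a very permissive selection rule. If the labels are nonconstant and no feature has tied values, then $J^*=[p]$. A feature of pure noise is then split as often, asymptotically, as the most informative one. For such data, any advantage over the full kernel estimator comes from stopping or pruning.

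Two questions remain open. We have no formula covering all Gaussian KDDTs with coinciding pair sums, and the last example shows that one would have to involve more than $J^*$. We also give no bound on the depth at which the behavior in Theorem 1(c) begins for a typical point.

## REPRODUCIBILITY STATEMENT

No claim rests on an experiment. Beyond textbook analysis and algebra, we use two results. A nonzero real-analytic function on $\mathbb R^k$ has a null zero set (Mityagin, 2020). There is a counter machine that, started with $N$ in its first counter and zero in the others, halts exactly when the $N$th Turing machine halts on the empty tape (Minsky, 1967).

## REFERENCES

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. The merged-staircase property. *COLT*, 2022.

ais523. The Waterfall Model. Esolang wiki, 2018.

Anonymous. Kernel density decision trees. Manuscript under double-blind review.

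L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. 1984.

A. Brutzkus, A. Daniely, and E. Malach. ID3 learns juntas for smoothed product distributions. *COLT*, 2020.

C.-M. Chi, P. Vossler, Y. Fan, and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

A. Cohen and J.-M. Mirebeau. Adaptive and anisotropic piecewise polynomial approximation. In *Multiscale, Nonlinear and Adaptive Approximation*, 2009.

J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, 2024.

J. Klusowski and P. Tian. Large scale prediction with decision trees. *JASA*, 2024.

P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. *Theoretical Computer Science*, 1994.

S. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 1982.

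R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114, 2023.

M. Minsky. *Computation: Finite and Infinite Machines*. 1967.

B. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 2020.

E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 2015.

A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.

P. Smyth, A. Gray, and U. Fayyad. Retrofitting decision tree classifiers using kernel density estimation. *ICML*, 1995.

Y. S. Tan, J. Klusowski, and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

## A PROOF OF THE ALMOST-EVERYWHERE LIMIT

### A.1 A SINGLE BRANCH

**Lemma 1.** *Let $A^0\supset A^1\supset\cdots$ be an infinite branch containing $z$. The largest Gini gain at $A^d$ tends to zero. Each feature is either split finitely often or has sides shrinking to $z_j$.*

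*Proof.* Let $J$ be the set of features whose sides shrink to a point. The posterior weight $w_d(i)$ of row $i$, given $\mathbf z\in A^d$, is proportional to $\prod_jf_j(A^d_j,X_{ij})$. For $j\in J$, we have $f_j(B,a)/|B|\to f_j(z_j,a)>0$, uniformly over subintervals $B\subseteq A_j^d$. For $j\notin J$, the sides decrease to an interval $A_j^\infty$ of positive length. Thus $w_d$ converges to a strictly positive vector.

For probability vectors,

$$\tfrac12\|v'-v\|^2\le\mathrm{KL}(v'\|v)\le\|v'-v\|^2/\min_cv_c.$$

Discard classes absent from the data. Then $\min_cv_c$ is bounded below along the branch. Under each of the three losses, the chosen split therefore attains at least a fixed positive fraction of the largest Gini gain.

Splits on $J$ have Gini gain tending to zero, because the posteriors of both children approach the same limit. So do the chosen splits outside $J$, because the conditional mass of the discarded child tends to zero. This proves the first claim.

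Now suppose that some $j\notin J$ is split infinitely often. Let $v_d$ be the value of $A^d$, and set

$$\gamma_d(a)=\frac{\sum_{i:X_{ij}=a}w_d(i)}{f_j(A_j^d,a)},\qquad \beta_d(a)=\frac{\sum_{i:X_{ij}=a}w_d(i)(Y_i-v_d)}{f_j(A_j^d,a)}.$$

Cutting an end interval $B$ from $A_j^d$ has Gini gain

$$\frac{\|\sum_a\beta_d(a)f_j(B,a)\|^2}{\pi(1-\pi)},\qquad \pi=\sum_a\gamma_d(a)f_j(B,a).\tag{2}$$

Each $\gamma_d(a)$ has a positive limit. At depths where $j$ is split, $\beta_d\ne0$. Pass to a subsequence of these depths along which $\beta_d/\|\beta_d\|\to\beta\neq0$.

By analyticity and linear independence, $\sum_a\beta(a)f_j(\cdot,a)$ does not vanish identically on $A_j^\infty$. Hence, for some fixed interior threshold, (2) divided by $\|\beta_d\|^2$ has a positive limit. For the piece actually discarded, the same ratio is $O(\pi/(1-\pi))$, which tends to zero. This contradicts the fixed fraction above. ∎

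### A.2 FACTORIZATION

**Lemma 2.** *Give the rows positive probabilities $\rho_i$, and define $m^\rho$ and detachment using them. Suppose $k\notin J$ and $m^\rho_{J\cup\{k\}}$ does not depend on $z_k$. Then some $S$ with $k\in S\subseteq J\cup\{k\}$ is detached from $J\setminus S$.*

*Proof.* For each $j\in J\cup\{k\}$, introduce a block of indeterminates $(\xi_{j,a})_{a\in V_j}$. Define

$$\mathcal D=\sum_i\rho_i\prod_j\xi_{j,X_{ij}},\qquad \mathcal N=\sum_i\rho_iY_i\prod_j\xi_{j,X_{ij}}.$$

Let $\mathcal D_0$ and $\mathcal N_0$ result from setting every variable in block $k$ to 1. The hypothesis gives $m^\rho_{J\cup\{k\}}=m^\rho_J$. So $\mathcal N\mathcal D_0-\mathcal N_0\mathcal D$ vanishes under the substitution $\xi_{j,a}=f_j(z_j,a)$.

This polynomial is homogeneous of degree two in each block of $J$ and of degree one in block $k$. By nondegeneracy, distinct monomials of these degrees become linearly independent functions of $z$. Therefore $\mathcal N\mathcal D_0=\mathcal N_0\mathcal D$ as polynomials.

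Since $\mathcal D$ is homogeneous of degree one in each block, each block occurs in exactly one of its irreducible factors. Let $\mathcal R$ be the factor containing block $k$, and let $S$ be its set of blocks. Normalize it so that $\mathcal R(1,\dots,1)=1$, which is possible because $\mathcal D(1,\dots,1)=1$.

The factor $\mathcal R$ cannot divide $\mathcal D_0$, which is nonzero and free of block $k$. So it divides every component of $\mathcal N$. Thus $(\mathcal D,\mathcal N)=\mathcal R\,\mathcal P$, where $\mathcal P$ is a vector of polynomials in the blocks of $J\setminus S$.

Setting those blocks to 1 identifies the coefficients of $\mathcal R$ as the probabilities $P^\rho(\mathbf x_S=b)$. Setting the blocks of $S$ to 1 identifies the coefficients of $\mathcal P$ as $\mathbb E^\rho[(1,\mathbf y)\mathbf 1\{\mathbf x_{J\setminus S}=a\}]$. Comparing coefficients gives (1). ∎

### A.3 PROOF OF THEOREM 1

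List $J^*=\{j_1,j_2,\dots\}$ in the order of addition. Under uniform weights, the following holds.

> (†) If $S$ is detached from $J'$, then no initial segment of this list both lies in $S\cup J'$ and meets $S$.

Otherwise, the segment's first element in $S$ would be detached from its predecessors and could not have been added.

If a cell restricts only features in $J^*$, then by (1) every split outside $J^*$ has zero gain. By induction, no such split is made.

**Parts (a) and (b).** For a point $z$, let $J$ be the set of features split infinitely often on its branch, and let $K=[p]\setminus J$. A finite branch has $J=\emptyset$. Let $A$ be the cell just after the last split on $K$, or the root if there is no such split.

There are countably many pairs $(J,A)$. Fix one whose set of points is not null. We show that $A$ is the root and $J=J^*$.

Fix $k\in K$, and take weights

$$\rho_i\propto\prod_{l\in K\setminus\{k\}}f_l(A_l,X_{il}).$$

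Let $z$ belong to our set, and let $t$ be interior to $A_k$. Along the branch of $z$, the Gini gain of the split $(k,t)$ tends to zero by Lemma 1, or equals zero at a leaf. Its mass fraction has a limit in $(0,1)$. It follows that

$$\mathbb E^\rho[\mathbf y\mid \mathbf z_J=z_J,\ \mathbf z_k\in A_k,\ \mathbf z_k\le t]$$

does not depend on $t$. Clearing the denominator and differentiating in $t$ shows that $m^\rho_{J\cup\{k\}}(z_J,\cdot)$ is constant on $A_k$.

The analytic function $\partial_km^\rho_{J\cup\{k\}}$ thus vanishes on a non-null set, and hence everywhere. Lemma 2 gives a set $S_k\ni k$ that is detached from $J\setminus S_k$ under $\rho$.

Suppose $A$ has a parent $B$, and let $k\in K$ be the feature split there. Then $B_l=A_l$ for all $l\ne k$. By detachment, both children of $B$ have value

$$\mathbb E^\rho[\mathbf y\mid \mathbf z_{J\setminus S_k}\in B_{J\setminus S_k}].$$

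So that split had zero gain, a contradiction.

Hence $A$ is the root, and $\rho$ is uniform for every $k\in K$. If some $j_r$ lay in $K$, the first such feature $k$ would contradict (†) with $S=S_k$ and $J'=J\setminus S_k$. Therefore $J=J^*$.

For almost every $z$, the sides in $J^*$ thus shrink to $z$ while the other sides remain $\mathbb R$. This proves (b). A leaf would be a non-null set with $J=\emptyset$, which completes (a).

**Part (c).** Write $m=m_{J^*}$. By Lemma 2 and (†), $\partial_jm\not\equiv0$ for each $j\in J^*$. So at almost every $z$, all these derivatives are nonzero and the corresponding side lengths $\ell_j$ tend to zero. Fix such a $z$.

Let $f$ be the density of $\mathbf z_{J^*}$. The derivative of $t\mapsto\mathbb E[\mathbf y\mid\mathbf z_j=t,\mathbf z\in A^d]$ is the conditional mean of $\partial_jm$ plus the conditional covariance of $m$ and $\partial_j\log f$. It equals $\partial_jm(z)+o(1)$, uniformly in $t$. The conditional density of $\mathbf z_j$ is uniform up to a factor $1+o(1)$. A split at relative position $\theta$ therefore has gain

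$$(1+o(1))\,\theta(1-\theta)\,b_j^2/4,\qquad b_j=\|\partial_jm(z)\|\,\ell_j,$$

uniformly in $\theta$. For entropy, Taylor expansion gives the same formula with the norm $\|u\|^2=\sum_cu_c^2/(2m_c(z))$.

The chosen split thus has $\theta\to1/2$ and $b_j=(1-o(1))\max_lb_l$. This maximum never increases, and each feature in $J^*$ is split infinitely often. So eventually $b_j\ge\frac13\max_lb_l$ for every $j\in J^*$.

If feature $j$ accounts for $d_j$ of the first $d$ splits, then $\ell_j=2^{-d_j+o(d)}$. The lengths are comparable and $\sum_jd_j=d$, which gives (c). ∎

## B PROOF OF POINTWISE UNCOMPUTABILITY

### B.1 BINARY FEATURES

Repeat every vertex $x\in\{\pm1\}^p$ equally often. Let the fraction of its copies in class 1 be $\Pi(-x)$, where $\Pi$ is multilinear. For an interval $I$, define

$$c(I)=-\mathbb E[\mathbf x_j\mid\mathbf z_j\in I]=\mathbb E[\tanh(-\mathbf z_j)\mid \mathbf z_j\in I].$$

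Define $s(I)\in(0,1]$ by letting $s(I)^2$ be the maximum of $\pi(1-\pi)(c_L-c_R)^2$ over splits of $I$.

The features are independent given $\mathbf z\in A$. So the class-1 value of $A$ is $\Pi(c(A_1),\dots,c(A_p))$, and the tree splits a feature with the largest *score* $s(A_j)|\partial_j\Pi|$. The threshold depends only on $A_j$.

**Lemma 3.** *For a feature with $z_j=0$, let $c_r$ and $s_r$ be the values of $c$ and $s$ after $r$ splits on that feature. Then $c_0=0$, $c_r>0$ for $r\ge1$, $2^rc_r$ has a finite positive limit, and $s_r/c_r\to1/2$. For a feature with $z_j=-1$, the value of $c$ is at least a constant $b>0$ from the first split on, and it tends to $\tanh1$ under repeated splitting.*

*Proof.* Differentiating the gain shows that an optimal threshold satisfies Lloyd's (1982) condition

$$\tanh(-t)=(c_L+c_R)/2.\tag{3}$$

Take $I=\mathbb R$ and $t>0$. Then $\pi c_L+(1-\pi)c_R=0$, and the density of $\mathbf z_j$ is even and at most $0.4$. Hence

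$$\frac{|c_L+c_R|}2=|c_R|\,\frac{2\pi-1}{2\pi}\le\min\{\tfrac12,\,0.8t\}<\tanh t.$$

The last inequality follows from concavity and $\tanh(5/8)>1/2$. By symmetry, the first threshold must be 0.

Lemma 1, applied to a single feature, shows that the later intervals shrink to $z_j$. They lie in $(-\infty,0]$, so $c>0$ on each. This proves the claims for $z_j=-1$.

For $z_j=0$, the intervals are eventually $(-\ell_r,0]$ with $\ell_r\to0$. On such an interval, $\tanh(-t)=-t+O(\ell_r^3)$, and the density is constant up to a factor $1+O(\ell_r^2)$. Then (3) gives $\ell_{r+1}=\ell_r/2+O(\ell_r^3)$. So $2^r\ell_r$ has a finite positive limit, $c_r\sim\ell_r/2$, and $s_r\sim\ell_r/4$. ∎

### B.2 AN IDEAL MACHINE

The *halving process* of a multilinear polynomial $M$ starts with all variables equal to 1. Each step halves the variable $w$ with the largest $w\,\partial_wM$.

Fix the counter machine from the reproducibility statement. Each state either has one transition that increments a counter, or has two transitions that test a counter: one for zero and one that decrements. Give the halting state a loop $e_H$. Let $E$ be the set of transitions.

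**Lemma 4.** *There are multilinear polynomials $M_N$ in a fixed set of variables, computable from $N$, with uniformly bounded nonnegative rational coefficients and no constant term. There are also a nonconstant multilinear monomial $\Lambda$, positive integers $G,\nu$, and rationals $0<\delta\le K$, all independent of $N$, such that the following holds. Divide the halving process into rounds $t=0,1,\dots$ of $G$ steps each. At every step of round $t$:*

1. *$M_N\le K2^{-\nu t}$, and the largest $w\,\partial_wM_N$ exceeds all others by at least $\delta2^{-\nu t}$.*
2. *$\Lambda\le2^{-\nu t}$, unless the counter machine halts on $N$ within $t$ steps.*

*If the machine halts, then $2^{\nu t}\Lambda\to\infty$.*

*Proof.* Choose an even $R$ with $\varrho=2^{-R/2}\le1/(20|E|)$. Set $\nu=R+3$ and $G=2R+8$. Arrange the variables in $G$ groups, in this order:

- a group $B_0$ with one variable for each transition;
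- $R$ single variables, with product $C$;
- groups $B_1,\dots,B_5$, each with one variable for each transition;
- $R+2$ single variables, with product $C'$.

For $F\subseteq E$, write $B_i(F)$ for the product of the corresponding variables of $B_i$.

We show by induction that each round halves one variable from each group, in order, and that in each $B_i$ it halves the variable of the machine's next transition. At the start of round $t$, we then have $B_i(F)=2^{-n(F)}$, where $n(F)$ counts uses of $F$ among the first $t$ transitions.

*Selecting a transition.* Let $\mathrm{In}_e$ and $\mathrm{Out}_e$ be the transitions entering and leaving the source state of $e$. If $e$ is the zero branch of a test, let $\mathrm{Inc}_e$ and $\mathrm{Dec}_e$ be the transitions that increment and decrement its counter. In that case put $\theta_e=2^{-a}$, where $a\in\{0,N\}$ is the counter's initial value. For every other $e$, put $\mathrm{Inc}_e=\mathrm{Dec}_e=\emptyset$ and $\theta_e=3/4$. Finally, double $\theta_e$ if $e$ leaves the initial state. Define

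$$U=\sum_e\theta_e\,B_0(e)B_1(E\setminus e)\;B_2(\mathrm{Out}_e)B_3(E\setminus\mathrm{In}_e)\;B_4(\mathrm{Inc}_e)B_5(E\setminus\mathrm{Dec}_e).$$

For any state, entries minus exits equals the indicator that it is current minus the indicator that it is initial. So at the start of round $t$, the term for $e$ is $2^{-3t}$ times two factors:

- 2 if the source of $e$ is the current state, and 1 otherwise;
- $2^{-(\text{current counter value})}$ for a zero branch, and $3/4$ otherwise.

Each term is at most $2\cdot2^{-3t}$, and the term of the correct transition exceeds all others by at least $\frac122^{-3t}$.

*Copying it.* Define

$$U'=\sum_{i=1}^5\sum_eB_i(e)B_0(E\setminus e).$$

Every term equals $2^{-t}$ at the start of round $t$. After $B_0$ moves and before $B_i$ moves, term $(i,e)$ equals $2^{-t}$ for the correct transition and $2^{-t-1}$ for the others.

*Separating the two tasks.* Let $P=UC+\varrho\,U'C'$. Measure everything in units of $2^{-\nu t}$, so that $P\le2|E|+1$ throughout the round.

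At the turn of $B_0$, the first summand favors the correct variable by at least $1/2$, and the second totals at most $5|E|\varrho\le1/4$. At the turn of $B_i$ for $i\ge1$, the product $C$ has fallen by the factor $\varrho^2$. The second summand then favors the correct variable by $\varrho/2$, and the first totals at most $2|E|\varrho^2\le\varrho/4$. In both cases, $w\,\partial_wP$ selects the correct variable within the group with margin at least $\varrho/4$.

*Ordering the groups.* Choose rationals $1\ge\alpha_1>\dots>\alpha_G>1/2$. Let $W_g$ be $\alpha_g$ times the product of the variables in group $g$. Let $H=\mathsf e_\nu(W_1,\dots,W_G)$, the elementary symmetric polynomial of degree $\nu$.

All variables in a group have the same $w\,\partial_wH$. The difference between groups $g$ and $g'$ is

$$(W_g-W_{g'})\,\mathsf e_{\nu-1}\big((W_l)_{l\ne g,g'}\big).$$

At the turn of $g$, we have $2^tW_l=\alpha_l/2$ for $l<g$ and $2^tW_l=\alpha_l$ for $l\ge g$. Since $G-2\ge\nu-1$, the difference is at least $\beta2^{-\nu t}$ for a constant $\beta>0$.

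Take $M_N=H+\epsilon_0P$ with rational $0<\epsilon_0\le\beta/(4|E|+2)$. Then $H$ selects the correct group and $P$ selects the correct variable within it, both with uniform margins. Also $H\le\binom G\nu2^{-\nu t}$. This completes the induction and proves claim 1.

Finally, take $\Lambda=B_0(E\setminus e_H)\,C'$. It equals $2^{-\nu t+n(e_H)}$ at the start of round $t$, and it decreases by a bounded factor during the round. ∎

### B.3 PROOF OF THEOREM 2

**The dataset.** The features are:

- the $p_0$ machine variables $w$, and auxiliary variables $\tau_1,\dots,\tau_L$, at all of which $z$ has coordinate 0;
- four variables $\sigma,\sigma',u,u'$, at which $z$ has coordinate $-1$.

With $T=\sum_i\tau_i$, set

$$Q=\sigma\sigma'\Big(T+M_N(\lambda w)+\tfrac\delta8\,u\,\Lambda(\lambda w)\Big)+\epsilon\,T\Big(1+\sum_w w+\kappa\sigma\Big),\qquad \Pi=\tfrac25+\tfrac13uu'+\eta Q.$$

Along the branch of $z$, each letter also denotes the current value of $c$ for that feature. These values lie in $[0,1]$, and each is zero until its feature is first split.

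**The constants.** Let $\Gamma=\sup_rc_r/s_r<\infty$. We choose positive rational constants, independent of $N$, in the following order.

1. For a machine variable split $r\ge r_0$ times, put $\hat w=2^{r_0-r}$. By Lemma 3, a large integer $r_0$ and a suitable $\lambda$ make $\lambda c_r/\hat w$ and $2s_r/c_r$ as close to 1 as we wish, for all $r\ge r_0$. Choose them so that replacing $\hat w$ by $\lambda w$ changes each monomial by a relative error at most $\delta/(4K)$, with or without one extra factor $2s_r/c_r$. Also require $s_{r_0}<\min_{r<r_0}s_r$.
2. Choose $\kappa$ with $s_{r_0}<\kappa s_0<\min_{r<r_0}s_r$, and an integer $L>(1+p_0)/(\kappa s_0)$.
3. Choose $\epsilon<\min\{s_0b,\ b^2\delta/(32L\Gamma K)\}$.
4. Choose $\eta$ so that $|\eta Q|\le1/20$ on $[-1,1]^p$ for all $N$.

At the vertices, $\Pi$ is rational and lies in $(0,1)$. Repeating each vertex a common denominator of times gives a dataset computable from $N$. Adding features in the order $\tau,w,\sigma,\sigma',u,u'$ shows that $J^*=[p]$.

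We divide all scores by $\eta$. The $\tau_i$ always have positive scores, so the branch is infinite. By Lemma 1, all scores tend to zero. In particular:

> (∗) A feature whose partial derivative of $\Pi$ stays bounded away from zero is split infinitely often.

**Stage 1: before $\sigma$ is split.** The features $\sigma',u,u'$ have score zero. A machine variable split $r$ times has score $\epsilon Ts_r$, and $\sigma$ has score $\epsilon T\kappa s_0$. So no machine variable is split more than $r_0$ times, and $\sigma$ can be split only after each has been split exactly $r_0$ times.

Suppose $\sigma$ is never split. Then eventually only the $\tau_i$ are split, each infinitely often by (∗). They have equal partial derivatives, and $s_r$ is eventually strictly decreasing. So at arbitrarily late times they have all been split the same number $r$ of times. At such a time, $\sigma$ has score

$$\epsilon Lc_r\kappa s_0>\epsilon(1+p_0)s_r.$$

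The right side bounds the score of every $\tau_i$, a contradiction. So $\sigma$ is split, and from then on $\sigma\ge b$ and $T>0$.

**Stage 2: before $\sigma'$ is split.** The score of $\sigma'$ is at least $s_0bT$. Machine variables have score at most $\epsilon T$, and $u,u'$ have score zero, so none of these is split. Thus $\partial_{\sigma'}Q\ge bM_N(\lambda w)$, a fixed positive number. By (∗), $\sigma'$ is eventually split.

**Stage 3: the simulation.** From now on, $\omega=\sigma\sigma'\in[b^2,1]$. We claim that, until $u$ is split, the splits on machine variables follow the halving process of $\hat w$.

Suppose they have done so up to a step in round $t$. By choice 1 and Lemma 4, the score $S_w$ of each machine variable satisfies

$$\Big|\frac{2S_w}{\omega}-\hat w\,\partial_wM_N(\hat w)\Big|\le\frac\delta4\,2^{-\nu t}+\frac{2\epsilon T}\omega.\tag{4}$$

The contribution involving $T$ is nonnegative. So the variable that the halving process would choose has score at least $\frac38\omega\delta2^{-\nu t}$.

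Suppose the tree now chooses a machine variable $w$. Its score is at least that of each $\tau_i$, which is at least $\omega\tau_i/\Gamma$. Summing over $i$ and using (4),

$$\omega T\le L\Gamma S_w\le L\Gamma\,(\omega K2^{-\nu t}+\epsilon T).$$

Choice 3 gives $T\le2L\Gamma K2^{-\nu t}$, and then $2\epsilon T/\omega\le\frac\delta82^{-\nu t}$. The error in (4) is thus less than half the margin in Lemma 4. So $w$ is the correct variable, which proves the claim. Also $S_w\le2\omega K2^{-\nu t}$.

**The outcome.** Until $u$ is split, $u'$ has score zero, the prediction is at most $0.45$, and $u$ has score $\frac\delta8s_0\omega\Lambda(\lambda w)$. While the counter machine has not halted, this score is at most $\frac5{32}\omega\delta2^{-\nu t}$, which is below the score of the correct machine variable. So $u$ is not split before the machine halts.

Suppose the machine halts but $u$ is never split. Machine variables must be split infinitely often, since otherwise the score of the correct one would stay bounded away from zero. Hence $t\to\infty$ and $2^{\nu t}\Lambda\to\infty$. The score of $u$ then eventually exceeds $2\omega K2^{-\nu t}$, contradicting the bound on $S_w$.

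So if the machine halts, $u$ is split. Then $\partial_{u'}\Pi\ge b/3$, and (∗) shows that $u'$ is split infinitely often. After its first split, $\partial_u\Pi\ge b/3$, so the same holds for $u$. By Lemma 3, $uu'\to\tanh^2(1)$. If the machine does not halt, $uu'=0$ throughout.

Every monomial of $Q$ contains a feature at which $z$ has coordinate 0. The value of that monomial is at most $\Gamma$ times that feature's score. So $Q\to0$ in both cases, which gives the two limits. Also, $m_{[p]}(z)=\Pi(\tanh(-z))=\frac25+\frac13\tanh^2(1)$.

Finally, in the halting case, the predicted class changes at a depth no smaller than the halting time. A computable bound on that depth would decide the halting problem. ∎
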